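# Positional encodings do not replace templates: a van Benthem dichotomy for graph neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Logical characterisations of graph neural networks (GNNs) rest on invariance under a Weisfeiler–Leman test. Node identifiers, random features and positional encodings destroy this invariance. We show that the logical boundary reappears for networks of subpolynomial size. Our main theorem concerns the local, *counting-free* node classifiers. This class contains all local classifiers preserved under homomorphisms, and it is closed under negation and nesting. Either such a classifier is definable in modal logic, or every message-passing GNN or graph transformer for it needs depth times bits per node to be $n^{\Omega(1)}$. The bound is unconditional and allows identifiers and random features. When the classifier is evaluated on a marked set of nodes, the bound also allows node encodings that are arbitrary functions of the unmarked graph. We prove the theorem for template GNNs that aggregate over all $k$-tuples and over any finite family of 2-connected patterns. We also obtain complete dichotomies for counting connected subgraphs and for graded modal logics of connected templates.

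## 1 Introduction

A graph neural network keeps a feature vector at each node and repeatedly updates it with information from other nodes. Its uniform expressivity is the class of node classifiers that a single network can compute on graphs of all sizes.

Barceló et al. (2020) showed that the first-order classifiers computed by message passing are those of graded modal logic. Their proof has two steps. Message passing is invariant under graded bisimulation, and a theorem in the style of van Benthem and Rosen (1997) turns invariance into definability. Later work treats bounded aggregation (Cuenca Grau, Feng, and Wałęga 2026), global readout (Hauke and Wałęga 2026; Funk and Kojelis 2026), preservation under homomorphisms (Wałęga and Cuenca Grau 2026) and homomorphism networks (Schönherr et al. 2026).

Luo and Virtema (2026) unify many architectures as *template GNNs*, which aggregate over the embeddings of small patterns. They prove that bounded GNNs over a template set $\mathcal T$ correspond to a modal logic $\mathrm{GML}(\mathcal T)$. Their first open question asks how this compares with the networks of Barceló et al. (2021), which compute pattern counts in advance and then use ordinary message passing.

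Behind this question is a more general one. Networks are routinely given identifiers, random features, eigenvectors or other precomputed node encodings. They are then no longer invariant under bisimulation, and at unrestricted size they become universal (Abboud et al. 2021; Rosenbluth et al. 2024). Do the logical characterisations still describe a real boundary, or can a good encoding replace any template?

The known answers are partial. Soeteman et al. (2026) study networks that must work for every assignment of real identifiers. They prove collapse results under continuity assumptions, show that unrestricted networks express all local queries, and leave positional encodings for further study. Rosenbluth et al. (2024) rule out uniform universality with polynomial-time encodings, assuming $\mathrm P\ne\mathrm{NP}$. Loukas (2020) and Sanford, Hsu, and Telgarsky (2023) use communication complexity to prove size bounds for particular graph problems in the presence of identifiers. There are also bounds for particular graph tokenisations (Bechler-Speicher et al. 2026) and for single layers of higher-order attention (Chakrabarti, Pitassi, and Alman 2026). We know of no earlier logical characterisation that allows arbitrary graph-dependent encodings.

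**Our contributions.** We derive bisimulation invariance from a bound on the size of the network. Here size means the number of layers times the number of bits per node. The network may use arbitrary message functions and may depend on the number $n$ of nodes.

Call a query *hard* if it needs size $n^{\Omega(1)}$ in two settings. In the first, the network has identifiers and random features. In the second, it evaluates the query on a marked set of nodes, using any node encoding computed without seeing the marks. We prove three dichotomies.

1. A local counting-free classifier is either definable in the modal logic of the available 2-connected templates and the edge, or it is hard (Theorem 14). For message-passing GNNs and graph transformers, this logic is basic modal logic. For first-order classifiers, locality need not be assumed (Corollary 15).
2. A linear combination of connected subgraph counts is either computed by a fixed $k$-ary network with no encoding, or it is hard for $k$-ary networks (Theorem 17).
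3. For a set $\mathcal S$ of connected templates, $k$-ary networks of logarithmic size compute all of $\mathrm{GML}(\mathcal S)$ if every block of every template has at most $k$ nodes. Otherwise some formula is hard (Theorem 18).

In the first two cases, encodings, global attention and subpolynomial growth together add nothing to what a fixed network without encodings can do.

Several tools are borrowed. The simulation by a multiparty protocol follows Håstad and Goldmann (1991). Drucker, Kuhn, and Oshman (2014) encoded multiparty disjointness in edge-disjoint triangles. Removing advice with a direct product theorem is a known device (see, e.g., Aaronson 2005). The main new step is Proposition 13, which finds many independent instances of disjointness inside an arbitrary classifier that is sensitive to an unavailable pattern.

## 2 Preliminaries

**Graphs and queries.** Graphs are finite, simple and undirected. Each node has a label $\lambda(v)$, which is a subset of a fixed finite set of propositions. Homomorphisms between labelled graphs preserve labels. A *query* $Q$ assigns a value to each pointed graph $(G,v)$, invariantly under isomorphism. A *classifier* is a query with values in $\{0,1\}$. For $r\ge1$, a query is *$r$-local* if $Q(G,v)$ depends only on the pointed subgraph induced by the nodes at distance less than $r$ from $v$. It is *local* if it is $r$-local for some $r$.

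**Cells and blocks.** A *cell* is a single edge or a 2-connected graph. The cells of $G$ are its subgraphs, not necessarily induced, that are cells. The *blocks* of $G$ are its maximal cells.

Let $G$ be connected, with root $\rho$. The *block distance* $\mathrm{bd}(y,z)$ is the least number of blocks used by a path from $y$ to $z$. It is a metric, and it is at most the ordinary distance. The *depth* of $y$ is $\mathrm{bd}(\rho,y)$.

Each block has a unique node closest to $\rho$, called its *top*, and it is a *child block* of that node. A node is the top of all but at most one of the blocks containing it. A *branch at $y$* consists of a child block of $y$ and everything below the other nodes of that block.

**Templates.** We use the undirected form of the definitions of Luo and Virtema. A *template* $T=(V_T,E^+,E^-,\rho)$ has a root $\rho$ and disjoint sets $E^+$ of edges and $E^-$ of non-edges. The set $\mathrm{emb}(T,(G,v))$ consists of the injections $V_T\to V(G)$ that send $\rho$ to $v$, $E^+$ to edges and $E^-$ to non-edges. The *constraint graph* of $T$ is $(V_T,E^+\cup E^-)$. Connectedness and blocks of $T$ refer to this graph.

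We write $\mathcal T_k$ for the set of all templates with at most $k$ nodes, and $\mathcal B_k$ for the set of unlabelled cells with at most $k$ nodes. A set of unlabelled graphs is read as a set of templates by taking $E^-=\emptyset$ and allowing every root. Membership in such a set ignores labels and is up to isomorphism.

**Logical classifiers.** The formulae of $\mathrm{GML}(\mathcal T)$ are
$$\varphi::=\top\mid p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\langle T\rangle^{\ge\theta}(\varphi_i)_{i\in V_T\setminus\{\rho\}},\qquad T\in\mathcal T,\ \theta\ge1 .$$
The last formula holds at $(G,v)$ if at least $\theta$ embeddings $f\in\mathrm{emb}(T,(G,v))$ satisfy $(G,f(i))\models\varphi_i$ for all $i\ne\rho$. The fragment with $\theta=1$ is $\mathrm{ML}(\mathcal T)$. Thus $\mathrm{ML}(\mathcal B_2)$ is basic modal logic.

**Communication complexity.** An instance of $\ell$-party disjointness of length $d$ consists of $X_1,\dots,X_\ell\in\{0,1\}^d$. Player $e$ sees every input except $X_e$. The players write on a common board and must decide whether some position is $1$ in all inputs. We use the following direct product theorem.

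**Theorem 1** (Sherstov 2014). *For each $\ell\ge2$ there is $\alpha>0$ such that the following holds for all sufficiently large $N$ and $d$. Suppose that a public-coin protocol solves $N$ instances of $\ell$-party disjointness of length $d$, and that on every input all its answers are correct with probability at least $2^{-\alpha N}$. Then it communicates at least $\alpha N\sqrt d$ bits.*

## 3 Template GNNs with Encodings

We first give a version of template GNNs in which the memory of a node is measured in bits.

**Definition 2** (Network). A *$\mathcal T$-network* with $L$ layers and width $w$ keeps a state $\sigma(v)\in\{0,1\}^w$ at each node. The initial state is a function of the label and of an *encoding* $\eta(v)\in\{0,1\}^w$. Each layer has a commutative monoid with operation $\oplus$ and at most $2^w$ elements, message functions $\mu_T$ into this monoid, and a function $\mathrm{comb}$. It computes
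$$\sigma'(v)=\mathrm{comb}\Big(\sigma(v),\ \bigoplus_{T\in\mathcal T}\ \bigoplus_{f\in\mathrm{emb}(T,(G,v))}\mu_T(\sigma\circ f)\Big).$$
The output at $v$ is a function of its last state. All these functions are arbitrary. The *size* of the network is $Lw$. We call $\mathcal T_k$-networks *$k$-ary*.

**Families of GNNs covered.** Sum and maximum are monoid operations, and a mean is a quotient of two sums. Softmax attention takes two layers: one finds the largest score, and one sums the numerator and denominator. If messages are rounded and then accumulated exactly, dimension $D$ and precision $p$ give width $O(D(p+\log n))$. Hence 2-ary networks include message passing, global readout and attention with access to adjacency. Attention over triples is 3-ary.

The model also covers fixed networks. A bounded template GNN has finitely many feature vectors, so it has constant size. A fixed real network with Lipschitz functions and sum, mean or maximum aggregation amplifies errors at most polynomially. If its encodings are polynomially bounded and its classification margin is at least inverse polynomial, rounding gives size $O(\log n)$.

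An encoder that sees the whole input could write down the answer. We hide just one bit per node from it, as happens when encodings are computed from the graph and node features are supplied separately.

**Definition 3** (Solving a query). A network *solves $Q$ at order $n$* if it does one of the following on all graphs with at most $n$ nodes. At each node concerned, its output must be correct with probability at least $2/3$.

1. *Oblivious encodings.* It outputs $Q(G,v)$ at each node $v$. The encoding is drawn from a distribution that depends only on the node set.
2. *Structural encodings.* An extra label bit marks an arbitrary set $M$ of nodes, and the network outputs $Q(G[M],v)$ at each $v\in M$. The encoding is drawn from a distribution that may depend in any way on the labelled graph $G$, but not on $M$.

Identifiers and random features are oblivious. Eigenvectors, random-walk statistics, pattern counts and canonical labellings are structural. Encodings need not be equivariant or computable.

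**Definition 4** (Hardness). A query is *hard for $\mathcal T$* if there is $\delta>0$ such that, for all sufficiently large $n$, every $\mathcal T$-network that solves it at order $n$ has size at least $n^\delta$.

From now on, fix $k\ge2$ and a finite set $\mathcal F$ of 2-connected graphs, such as cycles or cliques. Put
$$\mathcal T=\mathcal T_k\cup\mathcal F,\qquad \mathcal B=\mathcal B_k\cup\mathcal F .$$
Lower bounds for $\mathcal T$ also apply to all its subsets.

## 4 Networks and Multiparty Communication

Let $X=(X_1,\dots,X_\ell)$, where each $X_e$ is a Boolean array indexed by $[m]\times[t]\times[d]$. Put $D_X(x,j)=1$ if some $s\in[d]$ has $X_e(x,j,s)=1$ for all $e$, and $D_X(x,j)=0$ otherwise. Computing $D_X$ amounts to solving $mt$ instances of disjointness.

**Proposition 5.** *Fix $\ell\ge2$ and $C$, and let $m,d$ be sufficiently large. Let $K(X)$ be graphs with a common labelled node set $V$ of size $n\le Cm$, and let $M_1,\dots,M_t\subseteq V$. Suppose that:*

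* **(A)** *for each $T\in\mathcal T$ and each injection $f:V_T\to V$, there is an $e$ such that whether $f$ embeds $T$ into $K(X)$ does not depend on $X_e$;*
* **(B)** *for all $x$ and $j$, the values of $Q$ at the nodes of $K(X)[M_j]$ determine $D_X(x,j)$.*

*Then every $\mathcal T$-network that solves $Q$ at order $n$ has size*
$$\Omega\big(\min\{t,\sqrt d\}/\log(nt)\big).$$
*In particular, $Q$ is hard for $\mathcal T$ if such families exist for all large $t$, with $d=t$ and $m=t^a$ for a fixed integer $a\ge1$.*

*Proof.* Assign each pair $(T,f)$ to a player $e$ given by (A). If the current states are public, this player can compute the contribution of $f$ to the next layer. For each node, every player writes down the monoid sum of their contributions. The next states are then public. So, given the encoding, one run costs at most $\ell nLw$ bits. The same holds for a run on $K(X)[M_j]$.

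For each $j$, make $R=O(\log(nt))$ runs with independent encodings and take the most frequent output at each node. By Chernoff's inequality and a union bound, this gives the values of $Q$ at all nodes of all $K(X)[M_j]$ with probability at least $1/2$. By (B), these values determine $D_X$.

Oblivious encodings can be sampled with public coins. In the structural case, the same $R$ encodings can be used for every $j$, since their distribution does not depend on the marks. So for each $X$ some tuple of $R$ encodings gives all the correct answers. The players guess this tuple with public coins.

In either case the protocol succeeds with probability at least $2^{-Rnw}$ and communicates at most $tR\ell nLw$ bits. Theorem 1 gives
$$Rnw>\alpha mt\qquad\text{or}\qquad tR\ell nLw\ge\alpha mt\sqrt d .$$
The size bound follows from $n\le Cm$. For the last assertion, at a given order take the largest $t$ for which $Ct^a$ does not exceed that order. ∎

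**Example 6.** Let $\mathcal F=\emptyset$, and let $Q$ say that the node lies in a $(k+1)$-clique. Put $\ell=k$, $d=t^2$ and $m=t^3$. Take an independent set $[m]$ and disjoint $k$-cliques $\{y_{j,s,1},\dots,y_{j,s,k}\}$ for $(j,s)\in[t]\times[d]$. Join $x$ to $y_{j,s,e}$ when $X_e(x,j,s)=1$. Let $M_j$ consist of $[m]$ and the cliques with first index $j$.

A node set whose induced subgraph depends on every $X_e$ has at least $k+1$ nodes, which gives (A). Also $Q(K(X)[M_j],x)=D_X(x,j)$. So $k$-ary networks need size $\Omega(n^{1/3}/\log n)$. In particular, a graph transformer needs this size to decide which nodes lie in a marked triangle, whatever structural node encoding it is given.

A general query may be affected by the many accidental short cycles in this example. We avoid them with a standard greedy construction of hypergraphs of large girth.

**Proposition 7.** *Let $I$ be a set of size $b\ge2$, let $c\in I$, and let $g\ge2$. For $t>b^{g+1}$ and $m=t^{2g+2}$ there is a hypergraph with disjoint parts $(V_i)_{i\in I}$ such that:*

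1. *$V_c=[m]$, and every other part is divided into $t$ groups of $2m/t$ vertices;*
2. *the hyperedges are indexed by $[m]\times[t]\times[t]$, and hyperedge $(x,j,s)$ consists of $x$ and one vertex from group $j$ of each other part;*
3. *the incidence graph has no cycle of length at most $2g$.*

*Proof.* Add the hyperedges one at a time, keeping all degrees at most $t^2$. For $(x,j,s)$, start with $x$ and choose the other vertices in turn. Each must have degree less than $t^2$ and distance at least $g$, in the current hypergraph, from the vertices already chosen.

A group meets at most $mt$ hyperedges, so the degree condition excludes at most $m/t$ of its vertices. The distance condition excludes at most $b(bt^2)^g<m/t$ more. Hence a choice exists. Any new cycle uses the new hyperedge and at least $g$ old ones. ∎

**Definition 8** (Decorated host). Let $B\notin\mathcal B$ be a cell and let $c\in V(B)$. For each $i\in V(B)$, let $P_i$ be a connected pointed graph. Let $g$ be at least the number of nodes of $B$ and of each member of $\mathcal F$.

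Take the hypergraph of Proposition 7 with $I=V(B)$. Put $d=t$ and index the players by the edges of $B$. Define $K(X)$ as follows.

* For each edge $e=\{i,i'\}$ of $B$, join the vertices of hyperedge $(x,j,s)$ in $V_i$ and $V_{i'}$ if $X_e(x,j,s)=1$.
* Attach a fresh copy of $P_i$, by its distinguished node, to each vertex of $V_i$. This copy is the *decoration* of the vertex. The decorations supply all labels.

Let $M_j$ consist of the decorations of the vertices in $V_c$ and in the groups numbered $j$.

The graph $K(X)$ has $O(m)$ nodes. Only the hyperedges $(\cdot,j,\cdot)$ contribute edges to $K(X)[M_j]$. Call a hyperedge *complete* if it carries all edges of $B$. Then $D_X(x,j)=1$ exactly when some hyperedge $(x,j,s)$ is complete.

**Proposition 9.** *Every cell of $K(X)$ with at most $g$ nodes lies in one decoration or in one hyperedge. The graphs $K(X)$ satisfy* (A).

*Proof.* A decoration meets the rest of the graph in one node. A cycle of length at most $g$ with edges from different hyperedges would give a closed non-backtracking walk of length at most $2g$ in the incidence graph, which is impossible. Any two edges of a 2-connected graph lie on a common cycle, so the first claim follows.

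Let $T\in\mathcal T_k$. Since $B$ has more than $k$ nodes, the image of an injection $f$ misses some part $V_i$. The subgraph it induces is then independent of $X_e$ for any edge $e$ at $i$.

Let $T\in\mathcal F$. We may assume that $f$ is an embedding when all input bits are $1$, since otherwise it is never an embedding. If its image lies in a decoration, no input matters. If its image lies in a hyperedge, it omits some edge $e$ of $B$, because $B\notin\mathcal F$. Then $X_e$ does not matter. ∎

## 5 Modal Logic and Small Networks

We now characterise the local counting-free classifiers that are not hard. We then turn to queries that count.

### 5.1 Counting-free classifiers

Some restriction on classifiers is necessary. With identifiers and $O(\log n)$ bits, message passing can test whether the component of a node is a triangle, although graded modal logic cannot tell a triangle from a hexagon. The test is cheap because it rejects as soon as it meets a degree above two. The following definition excludes such dependence on multiplicities.

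**Definition 10** (Folding). A homomorphism $h:G\to H$ is a *folding* if:

1. it is injective on every block of $G$;
2. for each node $y$ of $G$, every cell of $H$ containing $h(y)$ is the isomorphic image under $h$ of a cell containing $y$.

A classifier is *counting-free* if $Q(G,v)=Q(H,h(v))$ for every folding $h$.

Foldings neither create nor destroy 2-connected patterns at a node. So the definition places no limit on the cycles or cliques that a classifier can detect.

**Proposition 11.** *The local counting-free classifiers include all local classifiers preserved under homomorphisms. They also include all formulae of $\mathrm{ML}(\mathcal C)$, for any set $\mathcal C$ of cells. They are closed under Boolean operations and under nesting, that is, using the values of some classifiers as the labels for another.*

*Proof.* Let $h:G\to H$ be a folding. Lifting blocks from $h(v)$ downwards gives a homomorphism from the component of $h(v)$ to $G$ that sends $h(v)$ to $v$. With homomorphisms in both directions, the first claim follows from locality.

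Embeddings of cells at $v$ project to embeddings at $h(v)$, and embeddings at $h(v)$ lift. Induction on formulae gives the second claim. Finally, $h$ remains a folding when both graphs are relabelled by counting-free classifiers. Boolean operations and nesting also preserve locality. ∎

Examples are all connected conjunctive queries with one free variable, "every neighbour lies on a red 5-cycle", and "the neighbourhood is not 3-colourable".

Suppose that two branches at a node are isomorphic by a map fixing that node. Mapping one onto the other is a folding. Hence **duplicating a branch, or deleting a duplicate, does not change a counting-free classifier** at the root.

Let $\mathcal A$ be a set of cells of $G$. We define the *unravelling* $U_s^{\mathcal A}(v)$ by induction. The graph $U_0^{\mathcal A}(v)$ is a single node labelled $\lambda(v)$. For $U_{s+1}^{\mathcal A}(v)$, start with such a node. Attach to it, at $v$, two copies of each $A\in\mathcal A$ that contains $v$. Then attach a fresh $U_s^{\mathcal A}(y)$ to every other node $y$ of each copy. There is a natural homomorphism from the unravelling to $G$.

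**Proposition 12.** *If $Q$ is $r$-local and counting-free, and $\mathcal A$ is the set of all cells of $G$, then $Q(G,v)=Q(U_r^{\mathcal A}(v))$.*

*Proof.* To each node of depth $r$, attach a copy of $G$ at the corresponding node. By locality, this does not change $Q$. The natural map from the resulting graph to $G$ is a folding. ∎

### 5.2 From small networks to logic

The next proposition lets us remove unavailable cells from an unravelling one at a time. The difficulty is that the instances of disjointness in a host overlap, so an arbitrary classifier could mix their answers. We prevent this by choosing the deepest position at which the cell can matter.

**Proposition 13.** *Let $Q$ be $r$-local and counting-free, and let $\mathcal A$ be a set of cells of $G$. Let $B\in\mathcal A$ be a cell outside $\mathcal B$ such that every cell of $B$ belongs to $\mathcal A$. Put $\mathcal A'=\mathcal A\setminus\{B\}$. If*
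$$Q(U_r^{\mathcal A}(v))\ne Q(U_r^{\mathcal A'}(v)),$$
*then $Q$ is hard for $\mathcal T$.*

*Proof.* A *mixed tree* is a connected pointed graph $F$ with a homomorphism $h:F\to G$ such that:

* the root is sent to $v$, and all nodes have depth at most $r$;
* each block is mapped isomorphically onto a member of $\mathcal A$, called its *type*;
* each node $y$ of depth less than $r$ has a child block of every type in $\mathcal A'$ that contains $h(y)$.

It is *thick* if the last condition always holds with at least two child blocks. The type of a branch is the type of its first block.

*Step 1: the deepest branch that matters.* Both unravellings are thick mixed trees. The second arises from the first by deleting branches of type $B$ one at a time, and such deletions preserve thickness. So there are thick mixed trees $F_0,F_1$ with $Q(F_0)\ne Q(F_1)$, where $F_0$ is obtained from $F_1$ by deleting one branch of type $B$ at a node $u$. Among all such pairs of thick mixed trees, choose one for which the depth $q$ of $u$ is largest. Note that $q<r$.

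For a mixed tree $F$, obtain $F{\downarrow}$ by deleting all branches of type $B$ at nodes of depth greater than $q$. Then
$$Q(F)=Q(F{\downarrow}).\tag{1}$$
For thick $F$, this follows from the choice of $q$. For general $F$, let $F^2$ be the thick tree obtained by duplicating every branch, from the leaves upwards. Since $(F^2){\downarrow}=(F{\downarrow})^2$, we have
$$Q(F)=Q(F^2)=Q((F{\downarrow})^2)=Q(F{\downarrow}).$$

*Step 2: adding branches at $u$.* Let $F$ be any mixed tree obtained from $F_0$ by adding branches at $u$. We claim that
$$Q(F)=\begin{cases}Q(F_1)&\text{if some added branch has type }B,\\ Q(F_0)&\text{otherwise.}\end{cases}\tag{2}$$

By (1), we may pass to $F{\downarrow}$. There, if $y$ has depth strictly between $q$ and $r$, its child types are exactly the members of $\mathcal A'$ containing $h(y)$. Delete duplicate branches of the same type below $u$, from the leaves upwards. By induction, what remains below each node $y$ under $u$ depends only on $h(y)$ and the depth of $y$. Branches at $u$ of the same type are now identical, and we keep one of each.

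The resulting graph depends only on $F_0$ and on the set of types at $u$. Every possible type other than $B$ already occurs at $u$ in $F_0$. Applying the same reduction to $F_0$ and $F_1$ proves (2).

*Step 3: the host.* Apply Definition 8 to $B$ and $c=h(u)$, with $g\ge2r$. Take $P_c=F_0$, with distinguished node $u$. For $i\ne c$, take $P_i=U_r^{\mathcal A'}(i)$. The maps from the decorations to $G$ combine into a homomorphism $K(X)\to G$.

Fix $x\in V_c$ and $j\in[t]$. Let $\rho_x$ be the copy of the root of $F_0$ in the decoration of $x$. Consider the hyperedges $(\cdot,j,\cdot)$ that contain a vertex at hypergraph distance less than $r$ from $x$. They and their vertices lie within distance $2r$ of $x$ in the incidence graph. This bipartite graph has girth greater than $4r$, so they form no cycle in it.

Take the edges of $K(X)$ in these hyperedges, together with the decorations of their vertices. Keep the component of $\rho_x$, root it at $\rho_x$, and delete all nodes of depth greater than $r$. Call the result $F$. The nodes at distance less than $r$ from $\rho_x$ induce the same graph in $F$ as in $K(X)[M_j]$. Hence
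$$Q(K(X)[M_j],\rho_x)=Q(F).$$

We check that $F$ is a mixed tree. Each of its blocks is a block of a decoration or lies in one hyperedge. In the second case it maps isomorphically onto a cell of $B$, which belongs to $\mathcal A$. Now let $y$ have depth less than $r$ in $F$. It belongs to exactly one decoration, and there are two cases.

* Suppose this is the decoration of $x$ or of a vertex outside $V_c$. Then the decoration keeps its original orientation, and the depth of $y$ has not decreased. So $y$ has all the required child blocks.
* Otherwise $y$ lies in another copy of $F_0$, which is entered through its copy of $u$. The depth of $y$ in $F$ is at least $q+\mathrm{bd}_{F_0}(u,y)$. By the triangle inequality, this is at least its depth in $F_0$. Since $F_0$ is thick, $y$ lies in two blocks of each required type. At least one of the two is a child block of $y$ in $F$.

Thus $F$ is a mixed tree obtained from $F_0$ by adding branches at $u$. One of these has type $B$ exactly when some hyperedge $(x,j,s)$ is complete. By (2),
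$$Q(K(X)[M_j],\rho_x)=Q(F_{D_X(x,j)}).$$
Since $Q(F_0)\ne Q(F_1)$, condition (B) holds. Propositions 9 and 5 show that $Q$ is hard. ∎

We can now prove the main theorem. Recall that $\mathcal T=\mathcal T_k\cup\mathcal F$ and $\mathcal B=\mathcal B_k\cup\mathcal F$.

**Theorem 14.** *For every local counting-free classifier $Q$, exactly one of the following holds.*

1. *$Q$ is definable in $\mathrm{ML}(\mathcal B)$. In this case a fixed $\mathcal B$-network with no encoding computes $Q$ on all graphs, and likewise on marked subgraphs.*
2. *$Q$ is hard for $\mathcal T$.*

*Consequently, $\mathrm{ML}(\mathcal B)$ defines exactly the local counting-free classifiers that are not hard for $\mathcal T$.*

*Proof.* A formula of $\mathrm{ML}(\mathcal B)$ is evaluated with one bit per subformula, using bitwise disjunction as the monoid operation. On a marked subgraph, we also require the nodes of each embedding to be marked. The size is constant, so the two alternatives exclude each other.

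Suppose that $Q$ is $r$-local, counting-free and not hard. Given $(G,v)$, start with the set of all cells of $G$. Remove those outside $\mathcal B$ one at a time, in order of non-increasing number of edges. When a cell is removed, all cells properly contained in it are still present. Propositions 12 and 13 therefore give
$$Q(G,v)=Q(U_r^{\mathcal A_G}(v)),\tag{3}$$
where $\mathcal A_G$ is the set of cells of $G$ that belong to $\mathcal B$.

Put $\tau_0(v)=\lambda(v)$. Let $\tau_{s+1}(v)$ consist of $\lambda(v)$ and the set
$$\big\{\big(T,(\tau_s(f(i)))_{i\ne\rho}\big)\ :\ T\in\mathcal B,\ f\in\mathrm{emb}(T,(G,v))\big\}.$$
By induction, $\tau_s$ takes finitely many values over all graphs. Each value is defined by a formula of $\mathrm{ML}(\mathcal B)$ that states the label and says, for each possible member of this set, whether it occurs.

The cells in $\mathcal A_G$ that contain $v$ are exactly the images of these embeddings. So, again by induction, deleting all duplicate branches from $U_s^{\mathcal A_G}(v)$, from the leaves upwards, leaves a pointed graph determined up to isomorphism by $\tau_s(v)$. By (3), $Q(G,v)$ depends only on $\tau_r(v)$. Hence $Q$ is a finite disjunction of the formulae above.

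The last assertion follows with Proposition 11. ∎

**Corollary 15.** *A counting-free first-order classifier is either definable in $\mathrm{ML}(\mathcal B)$ or hard for $\mathcal T$. In particular, it is either definable in basic modal logic or hard for 2-ary networks.*

*Proof.* The inclusion of $G$ into a disjoint union $G\sqcup H$ is a folding. On finite graphs, a first-order formula with one free variable that is invariant under adding disjoint graphs is local (Otto 2004). So Theorem 14 applies. ∎

### 5.3 Subgraph counts and graded modalities

In this subsection $\mathcal F=\emptyset$. Both remaining lower bounds use the following host.

Let $\Gamma$ be a connected graph with root $\rho$ and a block $B$ of more than $k$ nodes. Let $c$ be the top of $B$. For $i\in V(B)$, let $P_i$ be the component of $i$ after the edges of $B$ are deleted, with distinguished node $i$. These components partition $V(\Gamma)$, and $\rho\in P_c$. Definition 8, with $g=|V(B)|$, gives graphs $K(X)$ and a natural homomorphism $h:K(X)\to\Gamma$. Let $\rho_x$ be the copy of $\rho$ in the decoration of $x\in V_c$.

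**Proposition 16.** *We have $D_X(x,j)=1$ if and only if some homomorphism $f:\Gamma\to K(X)[M_j]$ satisfies $f(\rho)=\rho_x$ and $h\circ f=\mathrm{id}$.*

*Proof.* A complete hyperedge $(x,j,s)$ and its decorations give such an $f$. Conversely, such an $f$ is injective, and it sends exactly the edges outside $B$ to edges of decorations. By Proposition 9, $f(B)$ is a complete hyperedge. The connected graph $f(P_c)$ lies in the decoration containing $\rho_x$, so $f(c)=x$. ∎

A *motif query* is a finite sum
$$Q(G,v)=\sum_\Gamma a_\Gamma\hom(\Gamma,(G,v)).$$
Here the $\Gamma$ are pairwise non-isomorphic connected rooted graphs, the $a_\Gamma$ are nonzero rationals, and $\hom$ counts root-preserving homomorphisms, ignoring labels. The number of copies, or of induced copies, of a connected rooted pattern is a motif query.

Without encodings, the power of the Weisfeiler–Leman test on such sums is determined by the graphs that occur in them (Lanzinger and Barceló 2024). We show that these graphs also determine the power of small networks with encodings. The proof uses the interpolation method of Curticapean, Dell, and Marx (2017).

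**Theorem 17.** *Let $Q$ be a motif query. If every block of every $\Gamma$ in the sum has at most $k$ nodes, then a fixed $k$-ary GNN with sum aggregation, polynomial functions and no encoding computes $Q$, in size $O(\log n)$. Otherwise $Q$ is hard for $\mathcal T_k$.*

*Proof.* For the upper bound, work from the leaves of $\Gamma$ upwards. For each node $i$ of $\Gamma$, compute at $v$ the number of homomorphisms from the part below $i$ that send $i$ to $v$. This is a product over the child blocks of $i$. Each factor is a sum, over homomorphisms of the block, of products of earlier counts. Each such homomorphism is an embedding of a unique quotient of the block, and these quotients are templates in $\mathcal T_k$. All numbers involved are polynomial in $n$.

For the lower bound, let $\Gamma$ in the sum have a block with more than $k$ nodes, and take the host above. For $\rho\in W\subseteq V(\Gamma)$, let $K_W$ be the subgraph of $K(X)$ induced by $h^{-1}(W)$. Let $K_{W,j}$ be its restriction to $M_j$. By inclusion–exclusion,
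$$\sum_W(-1)^{|V(\Gamma)\setminus W|}\hom(\Gamma,(K_{W,j},\rho_x))\tag{4}$$
counts the homomorphisms $f:\Gamma\to(K(X)[M_j],\rho_x)$ for which $h\circ f$ is surjective. Such an $h\circ f$ is an automorphism fixing $\rho$, and we may precompose $f$ with its inverse. By Proposition 16, the sum (4) is therefore positive exactly when $D_X(x,j)=1$.

The homomorphism counts of non-isomorphic rooted graphs are linearly independent functions (Lovász 1967). So there are finitely many pointed graphs $(H_s,z_s)$ and rationals $\beta_s$ such that
$$\sum_s\beta_s\,a_{\Gamma'}\hom(\Gamma',(H_s,z_s))$$
equals $1$ for $\Gamma'=\Gamma$ and $0$ for all other $\Gamma'$ in $Q$. Homomorphism counts are multiplicative over the categorical product of graphs. Hence
$$\hom(\Gamma,(G,v))=\sum_s\beta_s\,Q(G\times H_s,(v,z_s)).\tag{5}$$

Apply Proposition 5 to the disjoint union of all $K_W\times H_s$. The $j$th marked set consists of the nodes with first coordinate in $M_j$. This graph has $O(m)$ nodes. Any $k$ of its nodes have first coordinates that miss some part $V_i$, so (A) holds. Since $Q$ depends only on the component of the node, (4) and (5) give (B). ∎

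Finally we treat the full logic of Luo and Virtema over connected templates, including non-edges, injectivity and counting thresholds.

**Theorem 18.** *Let $\mathcal S$ be a finite set of connected templates.*

1. *If all their blocks have at most $k$ nodes, then every formula of $\mathrm{GML}(\mathcal S)$ is computed by $k$-ary networks with identifiers, a constant number of layers and width $O(\log n)$.*
2. *Otherwise some formula of $\mathrm{ML}(\mathcal S)$ with a single modality is hard for $\mathcal T_k$.*

*Proof.* For the first part we use colour coding (Alon, Yuster, and Zwick 1995). It suffices to evaluate $\langle S\rangle^{\ge\theta}(\varphi_i)_i$ once the $\varphi_i$ are known. Put $\kappa=\theta|V_S|$. There are $O(\log n)$ maps $\chi:[n]\to[\kappa]$ such that each set of at most $\kappa$ identifiers is mapped injectively by one of them. Random maps have this property by a union bound.

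For each $\chi$ and each injection $\pi:V_S\to[\kappa]$, test whether there is a map $f$ with $f(\rho)=v$ such that:

* $f$ respects $E^+$ and $E^-$;
* $f(i)$ satisfies $\varphi_i$ for all $i\ne\rho$;
* $\chi\circ f=\pi$.

The last condition forces $f$ to be injective. So the test can be done block by block, from the leaves upwards, with templates in $\mathcal T_k$ and a constant number of bits.

The formula holds exactly when, for some $\chi$, at least $\theta$ different $\pi$ pass the test. Indeed, different $\pi$ give different embeddings. Conversely, given $\theta$ embeddings, choose $\chi$ injective on the union of their images.

For the second part, let $S\in\mathcal S$ have a block with more than $k$ nodes. Take the host $K(X)$ for its constraint graph $\Gamma$. For each $\{i,i'\}\in E^-$, complement the edges between $h^{-1}(i)$ and $h^{-1}(i')$. Give each node $y$ the single proposition $p_{h(y)}$. Adjacency of $y$ and $z$ still depends on $X_e$ only if $\{h(y),h(z)\}=e$, so (A) holds. In the subgraph induced by $M_j$, the witnesses of $\langle S\rangle^{\ge1}(p_i)_{i\ne\rho}$ at $\rho_x$ are exactly the maps in Proposition 16. Thus (B) holds, and Proposition 5 applies. ∎

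For example, 2-ary networks of logarithmic size can detect a simple path of any fixed length starting at a node. Counting such paths of length three is already hard for them, since the homomorphism expansion of this count contains a triangle.

## 6 Conclusions and Future Work

For local counting-free classifiers and for motif queries, the boundary given by fixed networks without encodings is also the boundary for networks of subpolynomial size with arbitrary node encodings. Beyond it, polynomial size is necessary.

This gives a quantitative answer to the question of Luo and Virtema about precomputed patterns. No node statistics computed from the underlying graph let a small message-passing network or graph transformer simulate even one layer of aggregation over triangles. Theorem 18 says exactly which connected templates can be simulated at each arity.

**Open questions and future work.**

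* Our networks keep states and encodings on nodes. The protocol of Proposition 5 gives no useful bound when they are kept on all pairs. What replaces Theorem 14 in that setting?
* The exponent in Theorem 14 depends on the classifier and is not optimised. What is the optimal exponent, even for marked triangles?
* Is there a similar dichotomy for non-local classifiers, or for graded classifiers taken one at a time?
* Every finite template set is contained in some $\mathcal T_k$, so our lower bounds apply to it. An exact characterisation for arbitrary template sets remains open.
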